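\documentclass[10pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,paralist}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\GP}{\operatorname{GP}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\1}{\mathds{1}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\bone}{\bm{1}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\bsigma}{\bm{\sigma}}
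\newcommand{\be}{\bm{e}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bZ}{\bm{Z}}

\begin{document}

\title[The spectral representation by fractional moments]
{Multivariate generalized Pareto distributions: the spectral representation by fractional moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A standardized multivariate generalized Pareto random vector is the sum of a unit exponential variable and an independent spectral random vector, whose law is unique. This representation, in the form given by Rootz\'en, Segers and Wadsworth, is proved here directly from the definition of max-stability. The spectral law is obtained by weighting the direction of a max-stable vector by the $p$-th power of its size and letting $p$ increase to one. The construction consists of one moment identity and one appeal to compactness. It needs no exponent measure, polar decomposition or independence argument, and it yields the $D$-norm representation of stable tail dependence functions instead of assuming it.
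\end{abstract}

\maketitle

\section{Introduction}

In one dimension, a generalized Pareto (GP) variable is an increasing transform of a unit exponential variable $E$. In higher dimensions, GP distributions are defined through max-stable distributions \citep{rootzen2006}, and the definition no longer shows how to generate them.

\citet[Theorems~4.3 and~4.4]{rsw2017} describe the whole family. After standardization, the GP distributions are exactly the laws of the vectors $\bS + E$, where $\bS$ is independent of $E$, has largest coordinate zero, and has no coordinate almost surely equal to $-\infty$. The law of $\bS$ is unique. This is the central result of their paper, on which their model constructions, their density formulas and their result on linear combinations are based. Related product representations occur in \citet{basrak2009} and \citet{ferreira2014}.

The difficult part is the existence of $\bS$. \citet{rsw2017} deduce it from the spectral representation of max-stable distributions \citep{dehaan1977,pickands1981}, which they quote. A second route starts from a homogeneous measure and shows that its radial and angular parts are independent \citep{ferreira2014,naveau2024}. Either way, a measure on $d$-dimensional space is first constructed and then factorized.

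We construct the law of $\bS$ directly. If $\bxi$ is max-stable with unit Fr\'echet margins and stable tail dependence function $\ell$, then $\max_j y_j \xi_j$ is a Fr\'echet variable with scale $\ell(\by)$. Its $p$-th moment is therefore proportional to $\ell(\by)^p$ for $0 < p < 1$. This expresses $\ell^p$ as an integral with respect to a probability measure on a fixed compact set, and the limit $p \uparrow 1$ produces $\bS$. The device is adapted from the theory of sum-stable laws; see Remark~\ref{rem:origin}.

Section~\ref{sec:basics} fixes the definitions. Section~\ref{sec:repr} states the two halves of the theorem and compares the argument with earlier ones. The proofs are in Appendix~\ref{app:proofs}. Beyond elementary probability, they use a single fact: every sequence of probability measures on a compact subset of $\reals^d$ has a subsequence that converges weakly to a probability measure on that set.

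\subsection*{Notation.}
Arithmetic, functions, inequalities and the operations $\wedge$ (minimum) and $\vee$ (maximum) act on vectors coordinate by coordinate, and a scalar is identified with a constant vector. The largest coordinate of $\bx$ is $\max(\bx)$, and $\be_j$ is the $j$-th unit vector. We put $\log 0 = -\infty$ and $e^{-\infty} = 0$. The symbols $\law$, $\eqd$ and $\1$ stand for law, equality in law and indicator.

\section{Basics}
\label{sec:basics}

A cumulative distribution function (cdf) $G$ on $\reals^d$ with non-degenerate margins is \emph{max-stable} if, for every integer $n \ge 1$, there are $\bm{a}_n \in (0,\infty)^d$ and $\bm{b}_n \in \reals^d$ such that $G^n(\bm{a}_n \bx + \bm{b}_n) = G(\bx)$ for all $\bx$. Its margins $G_j$ are univariate extreme-value distributions and are thus continuous. Its \emph{stable tail dependence function} (stdf) $\ell : [0,\infty)^d \to [0,\infty)$ is defined by
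\begin{equation}
\label{eq:stdf}
  G(\bx) = \exp[ - \ell\{ -\log G_1(x_1), \ldots, -\log G_d(x_d) \} ]
\end{equation}
whenever all $G_j(x_j)$ are positive, the value $x_j = \infty$ being allowed.

By \eqref{eq:stdf}, the function $\ell$ is nondecreasing and $\ell(\be_j) = 1$. Max-stability of $G$ and of its margins gives $n \, \ell(\by/n) = \ell(\by)$. Hence $\ell(c\by) = c \, \ell(\by)$ for rational $c \ge 0$ and, by monotonicity, for all $c \ge 0$. Let $\bX \sim G$ and put $\xi_j = -1/\log G_j(X_j)$. The vector $\bxi$ lies in $(0,\infty)^d$ almost surely, and \eqref{eq:stdf} becomes
\begin{equation}
\label{eq:frechet}
  \Pr[ \max(\by\bxi) \le t ] = e^{-\ell(\by/t)} = e^{-\ell(\by)/t},
  \qquad \by \in [0,\infty)^d, \; t > 0.
\end{equation}
This restatement of the definition is all we shall need to know about a given stdf.

If $0 < G_j(0) < 1$ for all $j$, the GP distribution associated with $G$ is defined by its cdf $\{ \log G(\bx \wedge \bzero) - \log G(\bx) \} / \log G(\bzero)$ above the lower endpoints of the margins \citep{rootzen2006}. Let $\ell$ be a stdf and let $\bpi \in (0,1]^d$ satisfy $\ell(\bpi) = 1$. The standardized case arises from the cdf $G(\bz) = \exp\{ -\ell(\bpi e^{-\bz}) \}$ of $\log(\bpi\bxi)$. Thus $\GP(\bone, \bzero, \bpi, \ell)$ is the law on $[-\infty,\infty)^d$ with cdf
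\begin{equation}
\label{eq:GP}
  \bz \longmapsto \ell( \bpi e^{-(\bz \wedge \bzero)} ) - \ell( \bpi e^{-\bz} ),
  \qquad \bz \in \reals^d,
\end{equation}
as in \citet[equation~(4.2)]{rsw2017}. A law on $[-\infty,\infty)^d$ is determined by the values of its cdf on $\reals^d$. We do not assume that a law with cdf \eqref{eq:GP} exists, since the proof will produce one.

For $\bsigma \in (0,\infty)^d$ and $\bgamma \in \reals^d$, the law $\GP(\bsigma, \bgamma, \bpi, \ell)$ is the image of the standardized one under $\bz \mapsto \bsigma (e^{\bgamma\bz} - 1)/\bgamma$, the $j$-th coordinate being $\sigma_j z_j$ if $\gamma_j = 0$. It is therefore enough to treat the standardized case.

\section{Stochastic representations}
\label{sec:repr}

The following definition and theorems are Definition~4.2 and Theorems~4.3 and~4.4 of \citet{rsw2017}, in full generality.

\begin{definition}
\label{def:S}
A \emph{spectral random vector} is a random element $\bS$ of $[-\infty,0]^d$ such that
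\begin{compactenum}[({S}1)]
\item $\max(\bS) = 0$ almost surely;
\item each $S_j$ is finite with positive probability.
\end{compactenum}
\end{definition}

From now on, $E$ is a unit exponential variable independent of the spectral random vector under consideration.

\begin{theorem}
\label{thm:direct}
Given a spectral random vector $\bS$, define
\begin{equation}
\label{eq:S2pair}
  \bpi = \expec[ e^{\bS} ],
  \qquad
  \ell(\by) = \expec[ \max( \by e^{\bS} / \bpi ) ], \quad \by \in [0,\infty)^d.
\end{equation}
Then $\bpi \in (0,1]^d$, the function $\ell$ is a stdf with $\ell(\bpi) = 1$, and $\bS + E \sim \GP(\bone, \bzero, \bpi, \ell)$. The cdf of this law can also be written as
\begin{equation}
\label{eq:S2H}
  H(\bz) = 1 - \expec[ 1 \wedge e^{\max(\bS - \bz)} ], \qquad \bz \in \reals^d.
\end{equation}
\end{theorem}

\begin{theorem}
\label{thm:converse}
Given a stdf $\ell$ and a vector $\bpi \in (0,1]^d$ with $\ell(\bpi) = 1$, there is a spectral random vector $\bS$ such that $\bS + E \sim \GP(\bone, \bzero, \bpi, \ell)$. The law of $\bS$ is unique, and it satisfies \eqref{eq:S2pair}.
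\end{theorem}

Formula \eqref{eq:S2pair} is thus a bijection from the laws of spectral random vectors onto the pairs $(\bpi,\ell)$ with $\ell(\bpi) = 1$. To invert it, we take $\bxi$ as in \eqref{eq:frechet}, put $M = \max(\bpi\bxi)$, and define measures on the compact set $K = \{ \bw \in [0,1]^d : \max(\bw) = 1 \}$ by
\begin{equation}
\label{eq:nup}
  \nu_p(B) = \frac{ \expec[ M^p \, \1( \bpi\bxi/M \in B ) ] }{ \Gamma(1-p) },
  \qquad 0 < p < 1.
\end{equation}
The proof shows that these are probability measures and that each of their weak limit points as $p \uparrow 1$ equals $\law(e^{\bS})$. By compactness, the whole family converges to that law.

\begin{remark}[Link with other proofs]
\label{rem:compare}
\citet{rsw2017} reweight a nonnegative random vector $\bV$ with unit means such that
\begin{equation}
\label{eq:Dnorm}
  \ell(\by) = \expec[ \max(\by\bV) ].
\end{equation}
The existence of $\bV$, known as the $D$-norm representation, carries the difficulty of Theorem~\ref{thm:converse}. Its textbook proof \citep[Propositions~5.8 and~5.11]{resnick1987} obtains an infinite exponent measure as a vague limit, extends the homogeneity of that measure to all Borel sets, factorizes it in polar coordinates and integrates out the radius. Here \eqref{eq:Dnorm} is a conclusion, with $\bV = e^{\bS}/\bpi$.

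The shortest alternative that we know is the lack-of-memory argument in \citet[Theorem~2.1]{ferreira2014} and \citet[proof of Proposition~3.1]{naveau2024}. It takes only a few lines once a homogeneous measure is given. Starting from a stdf, however, one has to
\begin{compactenum}[(a)]
\item construct, by a limiting argument, a vector $\bZ$ with cdf \eqref{eq:GP}, possibly with coordinates equal to $-\infty$;
\item show that $\max(\bZ)$ is unit exponential and that $\law(\bZ - t \mid \max(\bZ) > t) = \law(\bZ)$ for all $t \ge 0$;
\item deduce that $\bZ - \max(\bZ)$ is independent of $\max(\bZ)$;
\item recover $(\bpi,\ell)$ from the law of $\bZ - \max(\bZ)$, which also gives (S2).
\end{compactenum}
Our proof takes one limit as well, in place of (a). That limit is already the spectral law and comes with \eqref{eq:S2pair}, so steps (b)--(d) disappear.
\end{remark}

\begin{remark}[Origin of the ingredients]
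\label{rem:origin}
The description of max-stable laws by weighted maxima, as in \eqref{eq:frechet}, goes back to \citet{dehaan1978}. The moment identity \eqref{eq:moment} below says that $\bxi^p / \Gamma(1-p)$ generates, in the sense of \eqref{eq:Dnorm}, the function $\by \mapsto \ell(\by^{1/p})^p$. This power transform of a stdf is known; see \citet[Proposition~2.6.1]{falk2019} and \citet[Section~3.2]{herrmann2026}. The weighting \eqref{eq:nup}, with $p = 1$ and with an integrable generator $\bV$ in place of $\bxi$, is up to normalization the one in \citet{rsw2017}; see also \citet[equation~(2.10)]{molchanov2008}.

Weighting by a power below the index of stability and passing to a limit point is a classical way to obtain the spectral measure of a symmetric sum-stable vector. We recall it from \citet[Chapter~5]{ledoux1991}. Our contribution is to carry it over to max-stable and GP distributions, for which we know of no earlier use.

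The proof of Theorem~\ref{thm:direct} contains no new idea. It combines a condensed form of the calculation in \citet{rsw2017} with the standard domain-of-attraction argument, for which see \citet[Lemma~3.1]{segers2012}.
\end{remark}

\begin{remark}[Lower boundaries]
Each $\nu_p$ is concentrated on $(0,1]^d$, but the limit may charge the faces $\{ w_j = 0 \}$ of $K$. Atoms of $S_j$ at $-\infty$ arise in this way and need no separate treatment. For example, if $\ell(y_1,y_2) = y_1 + y_2$ and $\bpi = (1/2,1/2)$, then \eqref{eq:key} below gives
\[
  \int_K (w_1 \wedge w_2)^p \, \nu_p(\diff\bw)
  = \int_K (w_1^p + w_2^p - 1) \, \nu_p(\diff\bw)
  = 2^{1-p} - 1 \to 0, \qquad p \uparrow 1.
\]
In this case $\bS$ equals $(0,-\infty)$ or $(-\infty,0)$, each with probability $1/2$.
\end{remark}

\appendix

\section{Proofs}
\label{app:proofs}

\subsection*{Proofs for Section~\ref{sec:repr}}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
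By (S1) and (S2), we have $\bpi \in (0,1]^d$ and $\ell(\bpi) = 1$. Let $H$ be the cdf of $\bS + E$. Fix $\bz \in \reals^d$ and consider the bounded variable $A = \max(e^{\bS - \bz})$. The event $\{ \bS + E \le \bz \}$ equals $\{ A \le e^{-E} \}$, and $e^{-E}$ is uniform on $(0,1)$ and independent of $A$. Therefore
\[
  H(\bz) = \expec[ 1 - (1 \wedge A) ] = \expec[ (1 \vee A) - A ].
\]
The first equality is \eqref{eq:S2H}. Since $1 = \max(e^{\bS})$, we have $1 \vee A = \max( e^{\bS - (\bz \wedge \bzero)} )$, so the second equality shows that $H$ is the function \eqref{eq:GP}.

It remains to check that $\ell$ is a stdf. By \eqref{eq:S2pair}, it is continuous and homogeneous, and $\max(\by) \le \ell(\by) \le y_1 + \cdots + y_d$. As soon as $\bz + \log n \ge \bzero$, formula \eqref{eq:GP} gives
\[
  H^n(\bz + \log n) = \{ 1 - \ell(\bpi e^{-\bz})/n \}^n,
\]
which tends to $G(\bz) := \exp\{ -\ell(\bpi e^{-\bz}) \}$ as $n \to \infty$. Each $H^n$ is a cdf, so $G$ has nonnegative increments over rectangles. Moreover, $G$ is continuous, tends to $0$ when some $z_j \to -\infty$, and tends to $1$ when all $z_j \to \infty$. It is thus a cdf on $\reals^d$. Finally, $G^n(\bz + \log n) = G(\bz)$ and $-\log G_j(z_j) = \pi_j e^{-z_j}$, so $G$ is max-stable with stdf $\ell$.
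\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
By \eqref{eq:frechet}, we have $\max(\by\bxi) \eqd \ell(\by)/E$. Since $\expec[E^{-p}] = \Gamma(1-p) < \infty$ for $0 < p < 1$,
\begin{equation}
\label{eq:moment}
  \expec[ \{ \max(\by\bxi) \}^p ] = \Gamma(1-p) \, \ell(\by)^p,
  \qquad \by \in [0,\infty)^d.
\end{equation}
The case $\by = \bpi$ shows that $\nu_p$ in \eqref{eq:nup} is a probability measure on $K$. For general $\by$, the powers of $M$ cancel and we get
\begin{equation}
\label{eq:key}
  \int_K \{ \max(\by\bw/\bpi) \}^p \, \nu_p(\diff\bw)
  = \frac{ \expec[ M^p \, \{ \max(\by\bxi)/M \}^p ] }{ \Gamma(1-p) }
  = \ell(\by)^p.
\end{equation}

As $K$ is compact, $\nu_p$ converges weakly along some sequence $p_n \uparrow 1$ to a probability measure $\nu$ on $K$. For each fixed $\by$, the integrand on the left of \eqref{eq:key} converges uniformly on $K$ to the continuous function $\max(\by\bw/\bpi)$, because $t^p \to t$ uniformly on bounded subsets of $[0,\infty)$. Hence
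\[
  \int_K \max(\by\bw/\bpi) \, \nu(\diff\bw) = \ell(\by),
  \qquad \by \in [0,\infty)^d.
\]
Let $\bS$ be such that $e^{\bS} \sim \nu$. Then (S1) holds by the definition of $K$, and the choice $\by = \be_j$ gives $\expec[e^{S_j}] = \pi_j > 0$. So $\bS$ is a spectral random vector satisfying \eqref{eq:S2pair}, and $\bS + E \sim \GP(\bone,\bzero,\bpi,\ell)$ by Theorem~\ref{thm:direct}.

For uniqueness, note that every spectral random vector satisfies $\bS = (\bS + E) - \max(\bS + E)$ almost surely. Its law is therefore determined by that of $\bS + E$.
\end{proof}

\end{document}
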